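\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Optimal Robustness of Relative Belief Regions Over Divergence and Total Variation Neighborhoods of the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under $\epsilon$-contamination of the prior, a relative belief region of posterior content at least $1/2$ is known to have the least sensitive content among all sets with that content. This optimality is extended here to Kullback-Leibler, Hellinger, chi-squared and all other power divergence balls, and to total variation balls. The radius is restricted only by the requirement that the lower posterior content of the region reach a threshold. The threshold is $1/2$ for divergences of order $\alpha\leq2$, $1-1/\alpha$ for order $\alpha>2$ and $2/3$ for total variation, and none of these can be lowered. The contamination result is recovered as a special case.
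\end{abstract}

\section{Introduction}

A prior is never elicited exactly, and so there is reason to prefer a credible region whose posterior content changes little when the prior changes. Any claim that a region is best in this respect refers to a class of alternative priors. The class is itself a choice, and the claim carries more weight if it survives a change of class. It is shown in this paper that the optimality of relative belief regions, previously established for contaminated priors, holds for the commonly used divergence and total variation neighborhoods, and the exact thresholds at which this guarantee ends are found.

Suppose that data $x$ arise from a model $\{f_{\theta}:\theta\in\Theta\}$ with proper prior $\Pi$, and that the parameter of interest is $\psi=\Psi(\theta)$, with range also written $\Psi$. Denote the prior and posterior of $\psi$ by $\Pi_{\Psi}$ and $\Pi_{\Psi}(\cdot\,|\,x)$. The conditional prior of $\theta$ given $\psi$ is held fixed while $\Pi_{\Psi}$ is replaced by the members $Q$ of some class. For $A\subset\Psi$ put
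\[
u(A)=\sup_{Q}Q(A\,|\,x),\qquad l(A)=\inf_{Q}Q(A\,|\,x),\qquad\delta(A)=u(A)-l(A),
\]
where $Q$ runs over those members for which the posterior is defined. Then $l(A)=1-u(A^{c})$ and $\delta(A^{c})=\delta(A)$.

The closest earlier work concerns the $\epsilon$-contaminated class, consisting of all priors $(1-\epsilon)\Pi_{\Psi}+\epsilon Q$. Wasserman (1989) and de la Horra and Fernandez (1994) established the robustness of likelihood regions for $\theta$ over this class. Al-Labadi and Evans (2015, Proposition 2(iii)) proved, for a general $\psi$, that a relative belief region of posterior content $\gamma\geq1/2$ minimizes $\delta$ among all sets of content $\gamma$. Ruggeri and Wasserman (1993) gave an infinitesimal version for likelihood regions and observed that it can fail for other classes. Divergences have been used to measure sensitivity by Dey and Birmiwal (1994), Gustafson and Wasserman (1995) and Al-Labadi and Wang (2019), and to define neighborhoods in decision problems by Watson and Holmes (2016) and Blanchet et al. (2025). To our knowledge, the set minimizing $\delta$ has not been determined for a divergence or total variation ball of fixed radius.

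Section 2 describes relative belief regions. In Section 3 an inequality is proved for a general family of neighborhoods that includes the contaminated class. It implies that, over a power divergence ball of any real order $\alpha$, a relative belief region $C$ minimizes $\delta$ among sets with the same posterior content whenever
\begin{equation}
l(C)\geq p_{\alpha},\qquad\text{where }p_{\alpha}=\left\{
\begin{array}{ll}
1/2, & \alpha\leq2,\\
1-1/\alpha, & \alpha>2.
\end{array}\right. \label{threshold}
\end{equation}
Section 4 gives the same conclusion for total variation balls when $l(C)\geq2/3$. In Section 5 all of these constants are shown to be best possible.

\section{Relative Belief Regions}

Let $m(x)$ be the prior predictive density of the data and $m(x\,|\,\psi)$ the conditional prior predictive density given $\psi$. The relative belief ratio $RB_{\Psi}(\psi\,|\,x)=m(x\,|\,\psi)/m(x)$ is the density of the posterior of $\psi$ with respect to its prior. Its role as a measure of evidence is discussed in Baskurt and Evans (2013). Since $x$ is fixed, write
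\[
P=\Pi_{\Psi},\qquad\mu=\Pi_{\Psi}(\cdot\,|\,x),\qquad L=RB_{\Psi}(\cdot\,|\,x),\qquad r(A)=\sup_{\psi\in A}L(\psi).
\]
So $d\mu=L\,dP$ and $Q(A\,|\,x)=\int_{A}L\,dQ/\int L\,dQ$. All sets are measurable, and $r(\Psi)$ is assumed finite.

The $\gamma$-relative belief region is $C_{\Psi,\gamma}(x)=\{L\geq c_{\gamma}\}$, with $c_{\gamma}=\inf\{s:\mu(L\leq s)\geq1-\gamma\}$. Slightly more generally, a relative belief region here is any set $C$ such that no value of $L$ on $C^{c}$ exceeds a value of $L$ on $C$. Throughout, $\gamma=\mu(C)\in\lbrack1/2,1)$ denotes its exact content and $c=r(C^{c})$. It is assumed that $c$ is not determined by a null set, that is,
\begin{equation}
\mu(C^{c}\cap\{L>s\})>0\quad\text{for every }s<c. \label{regular}
\end{equation}
This is automatic when $C=C_{\Psi,\gamma}(x)$ has content exactly $\gamma$, which is the hypothesis of the result of Al-Labadi and Evans, because then $\mu(L\leq s)<1-\gamma$ for $s<c$. It also holds for every region $\{L\geq s_{0}\}$ when $L$ is continuous and $P$ has full support, and so in discrete problems with a positive prior.

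The regions enter the proofs mainly through the following Neyman-Pearson type comparison.

\begin{lemma}
\label{compare}If $\mu(B)\geq1-\gamma$, then (i) $\mu(B\cap\{L>s\})\geq\mu(C^{c}\cap\{L>s\})$ for all $s$, (ii) $r(B)\geq c$ and (iii) $\int_{B}h(L)\,dP\geq\int_{C^{c}}h(L)\,dP$ whenever $h(0)=0$ and $h(z)/z$ is nonnegative and nondecreasing on $(0,r(B)]$.
\end{lemma}

\begin{proof}
For $s\geq c$ the right side of (i) is 0. For $s<c$ we have $\{L\leq s\}\subset C^{c}$, so the right side is $1-\gamma-\mu(L\leq s)\leq\mu(B)-\mu(L\leq s)$, and (i) follows. Part (ii) follows from (i) and (\ref{regular}). By taking limits, (i) also holds with $L\geq s$ in place of $L>s$, and therefore with $h(L)/L>t$ for any $t\geq0$. Integrating over $t$ gives (iii).
\end{proof}

\section{Optimal Robustness With Respect to Divergence Neighborhoods}

\subsection{A General Family of Neighborhoods}

Let $F:[0,\infty)\rightarrow\lbrack0,\infty]$ be convex and lower semicontinuous, with $F(1)=0$ and $\omega=\lim_{g\rightarrow\infty}F(g)/g\in(0,\infty]$. For a finite measure $G$ with Lebesgue decomposition $dG=g\,dP+dG_{s}$, define
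\[
D_{F}(G)=\int F(g)\,dP+\omega G_{s}(\Psi),
\]
where $\infty\cdot0=0$. For $\eta>0$ consider the class of priors
\[
\mathcal{N}(F,\eta)=\{G/G(\Psi):G\neq0,\ D_{F}(G)\leq\eta\}.
\]
Normalization has no effect on the posterior, and the use of unnormalized priors follows DeRobertis and Hartigan (1981).

The conjugate $\phi(y)=\sup_{g\geq0}\{gy-F(g)\}$ is finite, convex and nondecreasing on $(-\infty,\omega)$. It is assumed to be differentiable there, so $\phi(0)=0$, $\phi^{\prime}(0)=1$ and $\phi^{\prime}$ is continuous. Put
\[
J(y)=y\phi^{\prime}(y)-\phi(y)=F(\phi^{\prime}(y)).
\]
Then $J\geq0$, $J(-y)$ is nondecreasing in $y\geq0$, and
\begin{equation}
\frac{\partial}{\partial y}\frac{\phi(ty)}{y}=\frac{J(ty)}{y^{2}}. \label{deriv}
\end{equation}
For $0<\tau\leq1$, call $F$ \emph{$\tau$-regular} if there is a function $K$, with $K(0)=0$ and $K(y)/y$ nonnegative and nondecreasing on $(0,\omega)$, such that
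\begin{equation}
J(-\tau y)\leq J(y)-K(y)\leq J(-y)\quad\text{for }0<y<\omega. \label{sandwich}
\end{equation}
This condition compares the cost of adding prior mass with the cost of removing it.\smallskip

\noindent\textbf{Example 1.} \textit{Contamination.}

Take $F(g)=g-1$ for $g\geq1$ and $F(g)=\infty$ for $g<1$. Then $\mathcal{N}(F,\epsilon/(1-\epsilon))$ is the $\epsilon$-contaminated class. Here $\omega=1$, $\phi(y)=y$ and $J=0$, so $F$ is 1-regular with $K=0$. Replacing $g-1$ by $(g-1)^{k}$, with $k>1$, gives additive perturbations bounded in $L^{k}(P)$, of the kind whose local effect is studied in Gustafson (1996). Now $J(-y)=0$ and $J(y)$ is proportional to $y^{k/(k-1)}$ for $y>0$, so $F$ is 1-regular with $K=J$. $\blacksquare$\smallskip

\noindent\textbf{Example 2.} \textit{Power divergences.}

The family of Cressie and Read (1984) is given by
\[
F_{\alpha}(g)=\frac{g^{\alpha}-1-\alpha(g-1)}{\alpha(\alpha-1)},\qquad\alpha\in\mathbb{R},
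\]
with limits taken at $\alpha=0,1$. The orders $2,1,1/2$ and $0$ give the chi-squared, Kullback-Leibler, Hellinger and reverse Kullback-Leibler divergences. Let $\mathcal{B}_{\alpha}(\epsilon)$ be the set of probability measures $Q$ with $D_{F_{\alpha}}(Q)\leq\epsilon$. For $\alpha>0$ these are also the balls of the R\'{e}nyi divergence of order $\alpha$. Here $\omega=\infty$ for $\alpha\geq1$, $\omega=1/(1-\alpha)$ for $\alpha<1$, and
\[
\phi^{\prime}(y)=(1+(\alpha-1)y)_{+}^{1/(\alpha-1)},
\]
read as $e^{y}$ when $\alpha=1$. $\blacksquare$\smallskip

The next lemma is a form of the standard duality for divergence constraints; see Ben-Tal et al. (2013) and, for the power family, Duchi and Namkoong (2021). A proof that allows for singular measures is in the Appendix.

\begin{lemma}
\label{dual}(i) For bounded measurable $X$,
\[
\sup_{D_{F}(G)\leq\eta}\int X\,dG=\inf\left\{\frac{1}{y}\left(\eta+\int\phi(yX)\,dP\right):y>0,\ y\sup X<\omega\right\}.
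\]
(ii) If $\epsilon>0$ and $1+\alpha(\alpha-1)\epsilon>0$, then $\mathcal{B}_{\alpha}(\epsilon)=\mathcal{N}(F_{\alpha},\eta)$ for some $\eta\in(0,F_{\alpha}(0))$, and every $\eta$ in this interval arises in this way. For all other $\epsilon>0$ the ball contains every prior.
\end{lemma}

Write $\phi_{A}(t)=\int_{A}\phi(tL)\,dP$. This function is convex and nondecreasing, with slope $\mu(A)$ at 0. For $\rho>0$ put
\[
\Gamma_{A}(y,\rho)=\eta+\phi_{A}(y)+\phi_{A^{c}}(-\rho y),
\]
always with the restriction that $y\geq0$ and $yr(A)<\omega$. Let $0<p<1$, $\rho=p/(1-p)$ and $X=L(I_{A}-\rho I_{A^{c}})$. Then $\int X\,dG=(1+\rho)(G(A\,|\,x)-p)\int L\,dG$, which is the usual linearization of a posterior bound (Lavine (1991)). Lemma \ref{dual}(i), together with continuity in $\rho$ for the case $p=u(A)$, gives
\begin{equation}
p\leq u(A)\ \Longrightarrow\ \Gamma_{A}(y,\rho)\geq0\text{ for all }y. \label{inside}
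\end{equation}
If $\int L\,dG$ is bounded away from 0 on $\{D_{F}\leq\eta\}$, it also gives
\begin{equation}
p>u(A)\ \Longrightarrow\ \Gamma_{A}(y,\rho)<0\text{ for some }y>0. \label{outside}
\end{equation}

The main result is the following.

\begin{proposition}
\label{main}Let the prior vary over $\mathcal{N}(F,\eta)$, where $F$ is $\tau$-regular, and let $A$ satisfy $1-\gamma\leq\mu(A)\leq\gamma$.\newline(i) If $l(C)\geq1/(1+\tau)$, then
\begin{equation}
\delta(A)\geq\frac{\max\{\mu(A),\mu(A^{c})\}}{\gamma}\,\delta(C). \label{mainineq}
\end{equation}
Moreover, among the sets of posterior content $\gamma$, the region $C$ both minimizes $\delta$ and maximizes $l$.\newline(ii) If $F=\infty$ on $[0,1)$, then $\delta(A)\geq\delta(C)$, whatever the value of $l(C)$.
\end{proposition}

\begin{proof}
(i) Replacing $A$ by $A^{c}$ if necessary, suppose that $\gamma^{\prime}=\mu(A)\geq1/2$. Put $d=\gamma-\gamma^{\prime}\geq0$, $l=l(C)\in\lbrack1/2,\gamma]$ and $\sigma=(1-l)/l\in(0,\tau]$. If $l(A)=0$, then $\delta(A)\geq\gamma^{\prime}$ and $\delta(C)\leq1/2\leq\gamma$, and the claims hold. So assume $l(A)>0$.

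If $D_{F}(G)\leq\eta$, the measure equal to $G$ on $C$ and to $P$ on $C^{c}$ satisfies the same constraint. Since $l\geq1/2$, this forces $\int_{C}L\,dG\geq1-\gamma$, so (\ref{outside}) is available. Lemma \ref{compare} applies to both $A$ and $A^{c}$, and in particular $r(A)\geq c$ and $r(A^{c})\geq c$.\smallskip

\textit{Step 1: comparison of $A$ with $C$.} By Lemma \ref{compare}(i),
\[
N(s)=\mu(A^{c}\cap\{L>s\})-\mu(C^{c}\cap\{L>s\})\geq0.
\]
By (\ref{deriv}), $\phi(tz)/z=t+\int_{0}^{z}J(ts)s^{-2}\,ds$ for $z>0$. Integrating with respect to $\mu$ gives, for $tr(A^{c})<\omega$,
\[
W(t):=\phi_{A^{c}}(t)-\phi_{C^{c}}(t)=td+\int_{0}^{r(A^{c})}\frac{J(ts)}{s^{2}}N(s)\,ds.
\]
Also $W(t)=\phi_{C}(t)-\phi_{A}(t)$ whenever $tr(\Psi)<\omega$, and so for all $t\leq0$. For $y>0$ with $yr(A^{c})<\omega$ define
\[
v(y)=\int_{0}^{r(A^{c})}\frac{K(ys)}{ys}\frac{N(s)}{s}\,ds.
\]
This is nonnegative and nondecreasing, and it is finite because $K\leq J$. For any $\rho\geq1$, (\ref{sandwich}) implies $J(y)-J(-\rho y)\leq K(y)\leq J(y)-J(-\sigma y)$. Therefore
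\begin{align}
W(y)-W(-\sigma y) & \geq y\{d(1+\sigma)+v(y)\},\label{Wlow}\\
W(y)-W(-\rho y) & \leq y\{d(1+\rho)+v(y)\}. \label{Wup}
\end{align}

\textit{Step 2: the lower content.} Fix $l^{\prime}\in(0,l(A))$ and put $\sigma^{\prime}=(1-l^{\prime})/l^{\prime}$. By (\ref{outside}) applied to $A^{c}$, there is $b>0$ with $\Gamma_{A^{c}}(b,\sigma^{\prime})<0$. By (\ref{inside}) applied to $C^{c}$, we have $\Gamma_{C^{c}}(\cdot,\sigma)\geq0$, and so
\[
w:=v(b)+\Gamma_{C^{c}}(b,\sigma)/b\geq0.
\]
From (\ref{Wlow}),
\[
\Gamma_{A^{c}}(b,\sigma)=\Gamma_{C^{c}}(b,\sigma)+W(b)-W(-\sigma b)\geq b\{w+d(1+\sigma)\}\geq0.
\]
As $\Gamma_{A^{c}}(b,\cdot)$ is nonincreasing, $\sigma^{\prime}>\sigma$. This holds for every $l^{\prime}\in(0,l(A))$, which proves $l(A)\leq l(C)$. The slope of $\phi_{A}$ is at most $\gamma^{\prime}$ on the negative axis, so $\Gamma_{A^{c}}(b,\sigma)\leq\gamma^{\prime}b(\sigma^{\prime}-\sigma)$. Hence
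\begin{equation}
w\leq\gamma^{\prime}(\sigma^{\prime}-\sigma)-d(1+\sigma)=\frac{\gamma^{\prime}}{l^{\prime}}-\frac{\gamma}{l}. \label{lowerend}
\end{equation}

\textit{Step 3: the upper content.} It is now shown that the same $w$ satisfies
\begin{equation}
\frac{\gamma^{\prime}}{u(A)}-\frac{\gamma}{u(C)}\leq\frac{1-u(C)}{u(C)}\,w. \label{upperend}
\end{equation}
This is clear if $u(A)\geq u(C)$. Otherwise take $u(A)<p^{\prime}<p<u(C)$, and put $\rho=p/(1-p)$, $\rho^{\prime}=p^{\prime}/(1-p^{\prime})$ and $\kappa=\rho/\rho^{\prime}>1$. Note that $\rho^{\prime}>1$, since $u(A)\geq\gamma^{\prime}\geq1/2$. The convex function $\Gamma_{A}(\cdot,\rho^{\prime})$ equals $\eta$ at 0 and takes a negative value by (\ref{outside}). So it has a smallest zero $a>0$, and it is nonincreasing on $[0,a]$.

For $0<y\leq a$, (\ref{deriv}) shows that $y^{2}$ times the derivative of $\{\Gamma_{A}(y,\rho^{\prime})-\Gamma_{C^{c}}(y,\sigma)\}/y$ equals
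\[
\int_{A}J(yL)\,dP+\int_{A^{c}}J(-\rho^{\prime}yL)\,dP-\int_{C^{c}}J(yL)\,dP-\int_{C}J(-\sigma yL)\,dP.
\]
The combined integrand is at least $K(yL)$ on $A\cap C$, is 0 on $A\cap C^{c}$, is nonnegative on $A^{c}\cap C$ and is at least $-K(yL)$ on $A^{c}\cap C^{c}$. So the expression is at least $\int_{A}K(yL)\,dP-\int_{C^{c}}K(yL)\,dP$, which is nonnegative by Lemma \ref{compare}(iii). Since $\Gamma_{A}(a,\rho^{\prime})=0\leq\Gamma_{C^{c}}(a,\sigma)$, it follows that
\begin{equation}
\Gamma_{A}(y,\rho^{\prime})\leq\Gamma_{C^{c}}(y,\sigma)\quad\text{for }0<y\leq a. \label{cross}
\end{equation}

Let $z=\min\{a/\kappa,b\}$, so that $zr(\Psi)<\omega$. Then
\begin{equation}
\Gamma_{A}(\kappa z,\rho^{\prime})/z\leq\Gamma_{C^{c}}(b,\sigma)/b. \label{cases}
\end{equation}
Indeed, if $z=a/\kappa$ the left side is 0. If $z=b$, then $b<\kappa b\leq a$ and $\Gamma_{A}(\kappa b,\rho^{\prime})\leq\Gamma_{A}(b,\rho^{\prime})\leq\Gamma_{C^{c}}(b,\sigma)$ by (\ref{cross}).

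The slope of $\phi_{A}$ is at least $\gamma^{\prime}$ on the positive axis and $\rho z=\rho^{\prime}\kappa z$, so $\Gamma_{A}(z,\rho)\leq\Gamma_{A}(\kappa z,\rho^{\prime})-\gamma^{\prime}(\kappa-1)z$. Using (\ref{inside}) for $C$, then (\ref{Wup}), (\ref{cases}) and $v(z)\leq v(b)$,
\begin{align*}
0\leq\frac{\Gamma_{C}(z,\rho)}{z} & =\frac{\Gamma_{A}(z,\rho)+W(z)-W(-\rho z)}{z}\\
& \leq w-\gamma^{\prime}(\kappa-1)+d(1+\rho)=w-\rho\left(\frac{\gamma^{\prime}}{p^{\prime}}-\frac{\gamma}{p}\right).
\end{align*}
As $w$ does not depend on $p$ or $p^{\prime}$, letting $p^{\prime}\downarrow u(A)$ and $p\uparrow u(C)$ gives (\ref{upperend}).\smallskip

\textit{Step 4: the range.} Put $u=u(C)$ and $t=w/\gamma$. By (\ref{lowerend}), (\ref{upperend}) and $(\gamma/\gamma^{\prime})u(A)\geq\gamma\geq l$,
\begin{equation}
\frac{\gamma}{\gamma^{\prime}}(u(A)-l^{\prime})\geq\max\left\{l,\frac{u}{1+(1-u)t}\right\}-\frac{l}{1+lt}. \label{range}
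\end{equation}
The right side is at least $u-l$ for every $t\geq0$. This is immediate if $u=1$. If $u<1$, the two terms in the maximum agree at $t_{1}=(u-l)/(l(1-u))$ and the right side increases beyond $t_{1}$, so only $t\in\lbrack0,t_{1}]$ need be considered. There it is enough that
\[
l^{2}(1+(1-u)t)-u(1-u)(1+lt)\geq0.
\]
This expression is affine in $t$. At 0 it is nonnegative because $l^{2}\geq1/4\geq u(1-u)$, and at $t_{1}$ it equals $u(2l-1)\geq0$. So $(\gamma/\gamma^{\prime})(u(A)-l^{\prime})\geq\delta(C)$, and letting $l^{\prime}\uparrow l(A)$ proves (\ref{mainineq}).\smallskip

(ii) Now every $G$ with $D_{F}(G)\leq\eta$ satisfies $G\geq P$. Also $J(-y)=0$ for $y>0$, so $K=J$. By Lemma \ref{dual}(i),
\[
n(B):=\sup_{D_{F}(G)\leq\eta}\int_{B}L\,d(G-P)=\inf_{y}\left\{\frac{\eta}{y}+\int_{B}\left(\frac{\phi(yL)}{y}-L\right)dP\right\},
\]
the infimum being over $y>0$ with $yr(B)<\omega$. To approach $u(A)$ mass is added only on $A$, and to approach $l(A)$ only on $A^{c}$. So, with $\zeta(s)=s/(1+s)$,
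\begin{equation}
\delta(A)=\mu(A^{c})\zeta(n(A))+\mu(A)\zeta(n(A^{c})). \label{onesided}
\end{equation}
By Lemma \ref{compare}, each of $n(A),n(A^{c})$ and $n(C)$ is at least $n_{0}=n(C^{c})$. Furthermore,
\begin{equation}
n(A)+n(A^{c})\geq n(C)+n_{0}. \label{sum}
\end{equation}
To see this, take $y_{1},y_{2}>0$ with $y_{1}r(A)<\omega$ and $y_{2}r(A^{c})<\omega$. By the symmetry between $A$ and $A^{c}$, suppose $y_{1}\leq y_{2}$, so $y_{1}r(\Psi)<\omega$. Since $K=J$, the function
\[
h(z)=\frac{\phi(y_{2}z)}{y_{2}}-\frac{\phi(y_{1}z)}{y_{1}}=\int_{y_{1}}^{y_{2}}\frac{J(yz)}{y^{2}}\,dy
\]
satisfies the conditions of Lemma \ref{compare}(iii). Hence
\[
\frac{\phi_{A}(y_{1})}{y_{1}}+\frac{\phi_{A^{c}}(y_{2})}{y_{2}}=\frac{\phi_{\Psi}(y_{1})}{y_{1}}+\int_{A^{c}}h(L)\,dP\geq\frac{\phi_{C}(y_{1})}{y_{1}}+\frac{\phi_{C^{c}}(y_{2})}{y_{2}}.
\]
Adding $\eta/y_{1}+\eta/y_{2}-1$ and taking the infimum gives (\ref{sum}).

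The function $\xi(s)=\zeta(n_{0}+s)-\zeta(n_{0})$ is increasing and concave on $[0,\infty)$ with $\xi(0)=0$, and so it is subadditive. By (\ref{onesided}) and (\ref{sum}),
\begin{align*}
\delta(A) & \geq\zeta(n_{0})+(1-\gamma)\{\xi(n(A)-n_{0})+\xi(n(A^{c})-n_{0})\}\\
& \geq\zeta(n_{0})+(1-\gamma)\xi(n(C)-n_{0})=\delta(C).
\end{align*}
\end{proof}

Part (ii), applied to the first class in Example 1, contains Proposition 2(iii) of Al-Labadi and Evans (2015). In that case (\ref{onesided}) is the formula of Huber (1973) on which their proof rests, and $\delta(A)$ depends only on $\mu(A),r(A)$ and $r(A^{c})$. In the setting of (i), $\delta(A)$ can depend on the whole distribution of $L$ on $A$ and on $A^{c}$. A competing set may well have a smaller upper content than $C$, and (\ref{lowerend}) and (\ref{upperend}) show that it pays for this at the lower end. Note too that (\ref{mainineq}) remains informative in discrete problems, where there may be no other set of content exactly $\gamma$.

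\subsection{Power Divergence Balls}

The regularity condition is now verified for every member of the family in Example 2.

\begin{proposition}
\label{power}Let $\alpha\in\mathbb{R}$ and $\epsilon>0$, let the prior vary over $\mathcal{B}_{\alpha}(\epsilon)$, and suppose that $l(C)\geq p_{\alpha}$ as in (\ref{threshold}). Then (\ref{mainineq}) holds whenever $1-\gamma\leq\mu(A)\leq\gamma$ and, among the sets of posterior content $\gamma$, the region $C$ minimizes $\delta$ and maximizes $l$.
\end{proposition}

\begin{proof}
Since $l(C)>0$, the ball does not contain every prior. By Lemma \ref{dual}(ii) and Proposition \ref{main}(i), it suffices to show that $F_{\alpha}$ is $\tau$-regular with $1/(1+\tau)=p_{\alpha}$. We have
\[
J(\pm y)=\int_{0}^{y}s\phi^{\prime\prime}(\pm s)\,ds,\qquad\phi^{\prime\prime}(s)=(1+(\alpha-1)s)^{(2-\alpha)/(\alpha-1)},
\]
where $\phi^{\prime\prime}(s)=0$ when the base is negative and $\phi^{\prime\prime}(s)=e^{s}$ when $\alpha=1$.

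If $\alpha\leq2$, then $\phi^{\prime\prime}$ is nondecreasing on $(-\infty,\omega)$. So $K(y)=J(y)-J(-y)$ is nonnegative and convex on $[0,\omega)$ with $K(0)=0$. Hence $K(y)/y$ is nondecreasing, and (\ref{sandwich}) holds with $\tau=1$.

If $\alpha>2$, put $\tau=1/(\alpha-1)$, so that $\phi^{\prime\prime}(s)=(1+s/\tau)^{\tau-1}$ for $s>-\tau$. From $J=F_{\alpha}\circ\phi^{\prime}$,
\begin{equation}
J(1)=1/\alpha=J(-y)\quad\text{for all }y\geq\tau. \label{edge}
\end{equation}
As $s\phi^{\prime\prime}(s)$ is increasing for $s>0$, $J$ is convex and strictly increasing on $[0,\infty)$. So $K=(J-1/\alpha)_{+}$ is nonnegative and convex there with $K(0)=0$, and (\ref{sandwich}) becomes
\[
J(-\tau y)\leq\min\{J(y),1/\alpha\}\leq J(-y).
\]
The right inequality follows from (\ref{edge}) for $y\geq\tau$, and from $\phi^{\prime\prime}(s)\leq1\leq\phi^{\prime\prime}(-s)$ on $(0,\tau)$ for $y<\tau$. The left inequality follows from (\ref{edge}) for $y\geq1$. Finally, $J(y)-J(-\tau y)$ vanishes at $y=0$ and $y=1$, and between these points its derivative is
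\[
y\{(1+y/\tau)^{\tau-1}-\tau^{2}(1-y)^{\tau-1}\}.
\]
The factor in braces is decreasing, so the difference first increases and then decreases. It is therefore nonnegative on $[0,1]$.
\end{proof}

For $\alpha\leq2$ the hypothesis asks only that $C$ be at least as probable as $C^{c}$, a posteriori, under each prior being entertained. This is the condition $\gamma\geq1/2$ of the contamination result, imposed on the whole class. It can be checked by a one-dimensional minimization using Lemma \ref{dual}(i). For the Kullback-Leibler ball, where $\eta=1-e^{-\epsilon}$, it reads
\[
\epsilon\leq-\log\inf_{y>0}\int\exp\{yL(I_{C^{c}}-I_{C})\}\,dP.
\]

\section{Optimal Robustness With Respect to Total Variation}

Now let the prior vary over $\mathcal{T}(\epsilon)=\{Q:\sup_{B}|Q(B)-P(B)|\leq\epsilon\}$, where $0<\epsilon<1$. Each member has the form $G=P-H_{1}+H_{2}$, where $H_{1}\leq P$ and $H_{2}$ are measures of mass at most $\epsilon$. Conversely, any such $G$ lies in $\mathcal{T}(\epsilon)$ after normalization. For $P(B)-\epsilon\leq G(B)\leq P(B)+\epsilon$ for all $B$, normalization preserves one of these two families of inequalities, and either family characterizes the ball. The most that can be removed from $\int_{B}L\,dP$ is
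\[
k(B)=\max\left\{\int_{B}L\,dH:0\leq H\leq P,\ H(\Psi)\leq\epsilon\right\}=\min_{s\geq0}\left\{\epsilon s+\int_{B}(L-s)_{+}\,dP\right\},
\]
the maximum being attained by removing mass where $L$ is largest. This gives the known bounds (see Wasserman and Kadane (1990))
\begin{equation}
u(A)=\frac{\mu(A)+\epsilon r(A)}{1+\epsilon r(A)-k(A^{c})},\qquad l(A)=\frac{\mu(A)-k(A)}{1+\epsilon r(A^{c})-k(A)} \label{tv}
\end{equation}
for $0<\mu(A)<1$.

\begin{proposition}
\label{totalvar}Let the prior vary over $\mathcal{T}(\epsilon)$ and suppose that $l(C)\geq2/3$. Among the sets of posterior content $\gamma$, the region $C$ minimizes $\delta$ and maximizes $l$.
\end{proposition}

\begin{proof}
Let $\mu(A)=\gamma$ and $l=l(C)$, and note that $1-\gamma\leq1/3$. By Lemma \ref{compare}, $r(A)\geq c$, $k(A^{c})\geq k(C^{c})$ and $w:=\epsilon(r(A^{c})-c)\geq0$. It suffices to prove that
\begin{equation}
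u(C)-u(A)\leq\frac{w}{3(1+w)}\leq l-l(A). \label{tvgoal}
\end{equation}

Put $T=1-\gamma-k(C^{c})\in\lbrack0,1/3]$ and $M=T+\gamma+\epsilon r(A)$. Then $M\geq1$, because $k(C^{c})\leq\epsilon c$. Also $\epsilon r(C)\leq\epsilon\max\{r(A),r(A^{c})\}\leq\epsilon r(A)+w$. So (\ref{tv}) gives $1-u(A)\leq T/M$ and $1-u(C)\geq T/(M+w)$. The difference of these bounds is $Tw/(M(M+w))$, and the first inequality in (\ref{tvgoal}) follows.

For the second, suppose first that $P(A\cap C)\geq\epsilon$. Then $k(A)\geq\epsilon c$. Given $H\leq P$ on $C$ with mass at most $\epsilon$, the part of $H$ on $C\setminus A$ can be moved to $A\cap C$ while keeping $H\leq P$. This lowers $\int L\,dH$ by at most $\epsilon(r(A^{c})-c)$, so $k(C)-k(A)\leq w$. By (\ref{tv}),
\[
l-l(A)=\frac{lw-(1-l)(k(C)-k(A))}{1+w+\epsilon c-k(A)}\geq\frac{(2l-1)w}{1+w}\geq\frac{w}{3(1+w)}.
\]
If instead $P(A\cap C)<\epsilon$, then $k(A)\geq\mu(A\cap C)\geq2\gamma-1$, and so
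\[
l(A)\leq\frac{1-\gamma}{2(1-\gamma)+w}\leq\frac{1}{2+3w}\leq\frac{2+w}{3(1+w)}=\frac{2}{3}-\frac{w}{3(1+w)}.
\]
This proves (\ref{tvgoal}).
\end{proof}

\section{Sharpness of the Thresholds}

It is natural to ask whether the conditions on $l(C)$ could be replaced by $\gamma\geq1/2$, as they can for contamination. The following result shows that they cannot be lowered at all.

\begin{proposition}
\label{sharp}In each of the following cases there are a problem with finite $\Psi$ and positive prior, a radius $\epsilon$, a region $C$ of the form $\{L\geq s_{0}\}$ and a set $A$ such that $\mu(A)=\mu(C)=\gamma$ and $\delta(A)<\delta(C)$.\newline(i) The class is $\mathcal{B}_{\alpha}(\epsilon)$ for any given $\alpha$, $l(C)$ is any given $p\in(0,p_{\alpha})$, and $\gamma$ is any number sufficiently close to 1. If $p<1/2$, then $\gamma$ can be any number in $[1/2,1)$.\newline(ii) The class is $\mathcal{T}(\epsilon)$, $\gamma$ is any number in $[1/2,2/3)$, and $l(C)$ is arbitrarily close to $\gamma$.
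\end{proposition}

\begin{proof}
A finite problem can be specified by giving each point a level $y_{i}>0$ and a posterior probability $\mu_{i}>0$. Put $b=1/\sum_{i}(\mu_{i}/y_{i})$, use the prior probabilities $b\mu_{i}/y_{i}$, and observe a success in a Bernoulli trial whose success probability is proportional to $y_{i}$. Then $L$ takes the values $y_{i}/b$.

(i) Put $\sigma=(1-p)/p$ and $h(y)=\{\phi(y)-\phi(-\sigma y)\}/y$, so that $h^{\prime}(y)=\{J(y)-J(-\sigma y)\}/y^{2}$. If $p<1/2$, then $\sigma>1$ and $h^{\prime}(y)<0$ for small $y>0$, since $J(y)\sim y^{2}/2$ at 0. If $p\geq1/2$, then $\alpha>2$ and $\sigma>\tau=1/(\alpha-1)$. In this case (\ref{edge}) gives $h^{\prime}(\tau/\sigma)<0$, so $h^{\prime}<0$ just to the left of $\tau/\sigma$. In both cases there are $0<y_{1}<y_{2}<\omega$ with $h(y_{2})<h(y_{1})$ and $\phi^{\prime}(-\sigma y_{2})>0$. Let $\gamma$ satisfy
\[
q_{0}:=\frac{(1-\gamma)\phi^{\prime}(y_{1})}{\sigma\phi^{\prime}(-\sigma y_{2})}<\gamma.
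\]
This holds for all $\gamma$ near 1, and for all $\gamma\geq1/2$ if $\sigma>1$ and $y_{2}$ is small.

A third level $y_{3}$ will tend to infinity. Since $\phi^{\prime}(-\sigma y_{3})\rightarrow0$, for large $y_{3}$ the equation
\begin{equation}
(1-\gamma)\phi^{\prime}(y_{1})=\sigma\{q\phi^{\prime}(-\sigma y_{2})+(\gamma-q)\phi^{\prime}(-\sigma y_{3})\} \label{stationary}
\end{equation}
has a solution $q\in(0,\gamma)$, and $q\rightarrow q_{0}$. Fix $0<\beta<\min\{q_{0},1-\gamma\}$ so small that $\Delta=\beta(h(y_{1})-h(y_{2}))<\sigma$. Consider the five points
\[
\begin{array}{l|ccccc}
\text{point} & \psi_{1} & \psi_{1}^{\prime} & \psi_{2} & \psi_{2}^{\prime} & \psi_{3}\\\hline
\text{level} & y_{1} & y_{1} & y_{2} & y_{2} & y_{3}\\
\text{posterior probability} & 1-\gamma-\beta & \beta & q-\beta & \beta & \gamma-q
\end{array}
\]
and let $C=\{\psi_{2},\psi_{2}^{\prime},\psi_{3}\}$ and $A=\{\psi_{1}^{\prime},\psi_{2},\psi_{3}\}$.

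Put $X=L(I_{C^{c}}-\sigma I_{C})$, $dG=\phi^{\prime}(bX)\,dP$ and $\eta=D_{F_{\alpha}}(G)=\int J(bX)\,dP>0$. By (\ref{stationary}), $\int X\,dG=0$, so $G(C\,|\,x)=p$ and $\eta=-\int\phi(bX)\,dP$. As $\phi\geq-F_{\alpha}(0)$ and $\phi(y_{1})>0$, we have $\eta<F_{\alpha}(0)$, and $\mathcal{N}(F_{\alpha},\eta)$ is a ball $\mathcal{B}_{\alpha}(\epsilon)$ by Lemma \ref{dual}(ii). Since $\Gamma_{C^{c}}(b,\sigma)=0$, Lemma \ref{dual}(i) gives $l(C)\geq p$, and hence $l(C)=p$.

Exchanging $\psi_{1}^{\prime}$ and $\psi_{2}^{\prime}$ gives $\Gamma_{A^{c}}(b,\sigma)=-b\Delta$. The slope of $\phi_{A}$ is at most 1 on the negative axis, so $\Gamma_{A^{c}}(b,\sigma-\Delta)\leq0$. By Lemma \ref{dual}(i),
\begin{equation}
l(A)\geq\frac{1}{1+\sigma-\Delta}>p, \label{gap}
\end{equation}
and this bound does not depend on $y_{3}$.

As $y_{3}\rightarrow\infty$, $b$ has a finite positive limit. So $\eta\geq P(C^{c})J(y_{1})$ stays bounded away from 0, while $P(\{\psi_{3}\})\rightarrow0$ and $\mu(\{\psi_{3}\})\rightarrow\gamma-q_{0}>0$. Multiplying the prior mass of $\psi_{3}$ by any fixed factor is therefore eventually allowed, and so $u(C)\rightarrow1$. Together with $u(A)\leq1$ and (\ref{gap}), this gives $\delta(A)<\delta(C)$ for large $y_{3}$.

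(ii) Take points $\psi_{0},\ldots,\psi_{3}$ with levels $y_{0}<y_{1}=1<y_{2}<y_{3}$ and posterior probabilities $1-\gamma-q,\ q,\ \gamma-q,\ q$. Let $\epsilon=P(\{\psi_{1}\})$, $C=\{\psi_{2},\psi_{3}\}$ and $A=\{\psi_{1},\psi_{2}\}$. Then $\epsilon L(\psi_{i})=qy_{i}$ and, for small $q$,
\begin{align*}
k(C) & =q+q(1-1/y_{3})y_{2}, & k(C^{c}) & =q,\\
k(A^{c}) & =q+q(1-1/y_{3})y_{0}, & k(A) & =qy_{2}.
\end{align*}
By (\ref{tv}), as $q\rightarrow0$ we have $l(C)\rightarrow\gamma$ and
\begin{align*}
\delta(A)/q & \rightarrow2(1-\gamma)y_{2}+\gamma\{y_{3}+1+(1-1/y_{3})y_{0}\},\\
\delta(C)/q & \rightarrow(1-\gamma)\{y_{3}+1+(1-1/y_{3})y_{2}\}+2\gamma.
\end{align*}
At $y_{0}=0,y_{2}=1$ the first limit minus the second is $(y_{3}-1)\{\gamma-(1-\gamma)(1+1/y_{3})\}$. Because $\gamma<2/3$, this is negative for some $y_{3}>1$. By continuity the difference remains negative for $y_{0}$ slightly above 0 and $y_{2}$ slightly above 1, and so $\delta(A)<\delta(C)$ for all small $q$.
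\end{proof}

The thresholds are sharp as guarantees over all problems. In a particular problem, $C$ may still be optimal when $l(C)$ falls below them.

\section{Conclusions}

The optimal robustness of relative belief regions is not special to contamination. One and the same region has the least sensitive posterior content for every power divergence ball and every total variation ball over which its content stays at or above the corresponding threshold. For the Kullback-Leibler, Hellinger and chi-squared balls, optimality can fail only when some prior in the ball makes the region less probable than its complement.

As in Al-Labadi and Evans (2015), the optimality concerns the marginal prior of $\psi$, and it covers the full prior when $\psi=\theta$. It compares regions with one another and does not assert that $\delta(C)$ is small. The size of $\delta(C)$ in a given problem can be computed from Lemma \ref{dual} or from (\ref{tv}).

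\section{References}

\noindent Al-Labadi, L. and Evans, M. (2015) Optimal robustness results for some Bayesian procedures and the relationship to prior-data conflict. arXiv:1504.06898. Published version: Bayesian Analysis (2017), 12, 3, 705-728.\smallskip

\noindent Al-Labadi, L. and Wang, C. (2019) Measuring Bayesian robustness using R\'{e}nyi divergence. arXiv:1905.05945.\smallskip

\noindent Baskurt, Z. and Evans, M. (2013) Hypothesis assessment and inequalities for Bayes factors and relative belief ratios. Bayesian Analysis, 8, 3, 569-590.\smallskip

\noindent Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B. and Rennen, G. (2013) Robust solutions of optimization problems affected by uncertain probabilities. Management Science, 59, 2, 341-357.\smallskip

\noindent Blanchet, J., Cheng, J., Ling, Y., Liu, H. and Liu, Y. (2025) Duality and policy evaluation in distributionally robust Bayesian diffusion control. arXiv:2506.19294.\smallskip

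\noindent Cressie, N. and Read, T. R. C. (1984) Multinomial goodness-of-fit tests. Journal of the Royal Statistical Society B, 46, 3, 440-464.\smallskip

\noindent de la Horra, J. and Fernandez, C. (1994) Bayesian analysis under $\epsilon$-contaminated priors: a trade-off between robustness and precision. Journal of Statistical Planning and Inference, 38, 13-30.\smallskip

\noindent DeRobertis, L. and Hartigan, J. A. (1981) Bayesian inference using intervals of measures. Annals of Statistics, 9, 2, 235-244.\smallskip

\noindent Dey, D. K. and Birmiwal, L. R. (1994) Robust Bayesian analysis using divergence measures. Statistics and Probability Letters, 20, 287-294.\smallskip

\noindent Duchi, J. C. and Namkoong, H. (2021) Learning models with uniform performance via distributionally robust optimization. Annals of Statistics, 49, 3, 1378-1406.\smallskip

\noindent Gustafson, P. (1996) Local sensitivity of posterior expectations. Annals of Statistics, 24, 1, 174-195.\smallskip

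\noindent Gustafson, P. and Wasserman, L. (1995) Local sensitivity diagnostics for Bayesian inference. Annals of Statistics, 23, 6, 2153-2167.\smallskip

\noindent Huber, P. J. (1973) The use of Choquet capacities in statistics. Bulletin of the International Statistical Institute, 45, 181-191.\smallskip

\noindent Lavine, M. (1991) Sensitivity in Bayesian statistics: the prior and the likelihood. Journal of the American Statistical Association, 86, 396-399.\smallskip

\noindent Ruggeri, F. and Wasserman, L. (1993) Infinitesimal sensitivity of posterior distributions. Canadian Journal of Statistics, 21, 2, 195-203.\smallskip

\noindent Wasserman, L. (1989) A robust Bayesian interpretation of likelihood regions. Annals of Statistics, 17, 3, 1387-1393.\smallskip

\noindent Wasserman, L. and Kadane, J. B. (1990) Bayes' theorem for Choquet capacities. Annals of Statistics, 18, 3, 1328-1339.\smallskip

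\noindent Watson, J. and Holmes, C. (2016) Approximate models and robust decisions. Statistical Science, 31, 4, 465-489.

\section*{Appendix}

\paragraph{Proof of Lemma \ref{dual}}

For (i), let $V(t)=\sup\{\int X\,dG:D_{F}(G)\leq t\}$ for $t\geq0$. If $y>0$ and $y\sup X<\omega$, then the inequalities $gyX\leq\phi(yX)+F(g)$ and $y\int X\,dG_{s}\leq\omega G_{s}(\Psi)$ give
\[
V(t)\leq\frac{1}{y}\left(t+\int\phi(yX)\,dP\right).
\]
This proves one inequality and shows that $V$ is finite.

Since $D_{F}$ is convex, $V$ is concave and nondecreasing, and so it has a supergradient $\lambda\geq0$ at $\eta>0$. Thus
\begin{equation}
\int X\,dG\leq V(\eta)+\lambda(D_{F}(G)-\eta)\quad\text{whenever }D_{F}(G)<\infty. \label{lagrange}
\end{equation}
If $\omega<\infty$, let $G$ be $P$ plus a mass $s$ at a point $\psi$. Then $D_{F}(G)\leq s\omega$, because $F(g)\leq\omega(g-1)$ for $g\geq1$, and letting $s\rightarrow\infty$ in (\ref{lagrange}) gives $X(\psi)\leq\lambda\omega$. So, whether or not $\omega$ is finite, $y=1/\lambda^{\prime}$ satisfies $y\sup X<\omega$ for every $\lambda^{\prime}>\lambda$. Take $dG=\phi^{\prime}(yX)\,dP$, for which $D_{F}(G)=\int J(yX)\,dP<\infty$. By (\ref{lagrange}) and $D_{F}\geq0$,
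\[
\frac{1}{y}\left(\eta+\int\phi(yX)\,dP\right)=\int X\,dG-\lambda^{\prime}(D_{F}(G)-\eta)\leq V(\eta)+(\lambda^{\prime}-\lambda)\eta.
\]
Letting $\lambda^{\prime}\downarrow\lambda$ proves the other inequality.

For (ii), direct substitution shows that, for a probability measure $Q$ and $t>0$,
\begin{equation}
D_{F_{\alpha}}(tQ)=t^{\alpha}D_{F_{\alpha}}(Q)+F_{\alpha}(t). \label{scale}
\end{equation}
Suppose that $1+\alpha(\alpha-1)\epsilon>0$. Then $t^{\alpha}\epsilon+F_{\alpha}(t)$ is minimized at $t_{0}=(1+\alpha(\alpha-1)\epsilon)^{1/(1-\alpha)}$, read as $e^{-\epsilon}$ when $\alpha=1$. The minimum is $\eta=(1-t_{0})/\alpha$, or $\eta=\epsilon$ when $\alpha=0$. As $\epsilon$ varies, $\eta$ ranges over $(0,1/\alpha)$ for $\alpha>0$ and over $(0,\infty)$ for $\alpha\leq0$, that is, over $(0,F_{\alpha}(0))$. By (\ref{scale}), $D_{F_{\alpha}}(Q)\leq\epsilon$ implies $D_{F_{\alpha}}(t_{0}Q)\leq\eta$, while $D_{F_{\alpha}}(Q)>\epsilon$ implies $D_{F_{\alpha}}(tQ)>\eta$ for all $t>0$. Hence $\mathcal{B}_{\alpha}(\epsilon)=\mathcal{N}(F_{\alpha},\eta)$. Finally, if $1+\alpha(\alpha-1)\epsilon\leq0$, then $0<\alpha<1$ and every prior satisfies $D_{F_{\alpha}}(Q)\leq1/(\alpha(1-\alpha))\leq\epsilon$.

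\end{document}
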